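# The Cost of a Variance-Reduced Step under $\ell_{1,\infty}$ Constraints and Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong and Ye proved the same linear convergence bound for the projected method VRPSG on polyhedrally constrained problems and for Prox-SVRG on polyhedrally regularized problems. The $\ell_{1,\infty}$ norm is one of their examples in both settings. Their bound counts gradient evaluations, but on sparse data the projection or proximal step can cost far more than a gradient. In this paper, we show that the two settings have different arithmetic costs. Let each component gradient vary in at most $s$ of $d$ coordinates, and let $N(K)$ be the number of groups with more than $K$ coordinates. For every partition into groups and every $s\ge3$, an exact VRPSG step has amortized cost $\min_K\{sK+N(K)\}$, up to logarithmic factors. This can be of order $\sqrt{sd}$. The lower bound is unconditional on the real RAM and allows unlimited preprocessing. An exact Prox-SVRG step costs only $\widetilde O(\min_K\{s\sqrt K+N(K)\})$, which is always $\widetilde O((s^2d)^{1/3})$. Improving the exponent $1/3$ for arbitrary sparse increments would give a truly subcubic algorithm for online matrix-vector multiplication.

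## 1 Introduction

Variance-reduced methods such as SVRG [10] and Prox-SVRG [18] converge linearly while sampling one component per step. Gong and Ye [7] extended this guarantee to a class of problems that are not strongly convex. They treated constraints and regularizers in parallel and obtained the same gradient complexity for both. Gradient complexity reflects running time only if a step costs about as much as a gradient. This is not automatic on sparse data, because every step adds a dense reference gradient and then applies a nonlinear map to all $d$ coordinates.

Several cases are understood. For coordinate-separable regularizers, the update of a coordinate can be postponed until it is needed [11]. Duchi et al. [5] project onto the $\ell_1$-ball in $O(s\log d)$ time after an $s$-sparse update, with no dense term. Carmon et al. [3] handle a fixed dense term for the Euclidean ball and, approximately, for entropic updates on the simplex. Pedregosa et al. [14, 15] treat block-separable regularizers by modifying the algorithm, and pay for the full size of every block that is touched. A single projection onto the $\ell_{1,\infty}$-ball takes $O(d\log d)$ time [16]. These results leave a question about the example shared by the two settings of [7]: *does a variance-reduced step cost the same when the $\ell_{1,\infty}$ norm is a constraint as when it is a regularizer?*

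We show that it does not. We determine the constrained cost for every partition, up to logarithmic factors, and give a regularized implementation that is polynomially faster on some partitions. The key to the constrained case is a change of variables that turns a sorted group into a family of queues. It yields both the algorithm and the lower bound, in which VRPSG is made to multiply vectors by a matrix encoded in its reference gradient. In the regularized case the groups do not interact, and long runs of steps can be skipped. We know of no earlier exact implementation for either problem that is sublinear in $d$ on all partitions, and of no earlier lower bound separating the two.

## 2 Cost of VRPSG and Prox-SVRG

We first describe the problems and the model of computation, and then state the results.

### 2.1 Optimization Problems and Assumptions

Let $G_1,\dots,G_T$ partition $\{1,\dots,d\}$, and let $\|\mathbf w\|_{1,\infty}=\sum_g\|\mathbf w_{G_g}\|_\infty$. For $f=\frac1n\sum_if_i$ and $\tau,\lambda_0>0$, consider

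$$\min\{f(\mathbf w):\|\mathbf w\|_{1,\infty}\le\tau\}\qquad\text{and}\qquad\min\{f(\mathbf w)+\lambda_0\|\mathbf w\|_{1,\infty}\}.$$

We make one assumption.

**A1.** $f_i(\mathbf w)=\phi_i(\mathbf w_{S_i})+\mathbf q^T\mathbf w$, where $|S_i|\le s\le d$ and $\phi_i$ is convex with $L_i$-Lipschitz gradient.

Least squares and logistic regression with $s$-sparse samples satisfy A1.

Write $P_\lambda$ for the proximal map of $\lambda\|\cdot\|_{1,\infty}$ and $\Pi$ for the projection onto the ball. By the optimality conditions (see [16]), $P_\lambda$ keeps signs and clips the magnitudes in group $g$ at the *cap*

$$\mu_g(\lambda)=\min\Big\{\mu\ge0:\sum_{j\in G_g}(|w_j|-\mu)_+\le\lambda\Big\}.\tag{1}$$

Moreover, $\Pi(\mathbf w)=P_\lambda(\mathbf w)$ for the least $\lambda\ge0$ with $\Psi(\lambda):=\sum_g\mu_g(\lambda)\le\tau$. We call this $\lambda$ the *multiplier*.

### 2.2 Algorithms and Exact Implementations

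An epoch of either method starts at a snapshot $\mathbf w_0$. For $t=1,\dots,m$, it draws $i_t$ with probability $p_{i_t}$ and sets

$$\mathbf w_t=\mathcal P(\mathbf w_{t-1}+\mathbf u_t+\mathbf a),\tag{2}$$

where

$$\mathbf a=-\eta\nabla f(\mathbf w_0),\qquad\mathbf u_t=-\frac{\eta}{np_{i_t}}\big(\nabla f_{i_t}(\mathbf w_{t-1})-\nabla f_{i_t}(\mathbf w_0)\big).$$

VRPSG uses $\mathcal P=\Pi$, and Prox-SVRG uses $\mathcal P=P_{\eta\lambda_0}$. The *drift* $\mathbf a$ is dense and fixed. The *increment* $\mathbf u_t$ is supported on $S_{i_t}$. As in [7], let $L_P=\max_iL_i/(np_i)$.

**Definition 1.** An *exact implementation* is a deterministic program that is given $\mathbf w_0$, $\mathbf a$ and the parameters of $\mathcal P$. At step $t$ it receives $S_{i_t}$, reports $\mathbf w_{t-1}$ on that set, and then receives $\mathbf u_t$. At the end it reports $\mathbf w_m$. It runs on a real RAM: arithmetic ($+,-,\times,/$), comparisons, memory accesses and reporting a number each have unit cost.

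Thus an exact implementation makes the same gradient queries as the method itself. Throughout, $\widetilde O$ hides powers of $\log(dm)$.

### 2.3 Main Results

Let $N(K)=|\{g:|G_g|>K\}|$. Minimizing over positive integers, define

$$H_c=\min_K\{sK+N(K)\},\qquad H_r=\min_K\{s\sqrt K+N(K)\}.$$

Since $N(K)\le d/K$, we have $H_c=O(\sqrt{sd})$ and $H_r=O((s^2d)^{1/3})$.

**Constrained problems.** The first two theorems match for every partition.

**Theorem 1.** *VRPSG has an exact implementation that uses $\widetilde O((m+d/s)H_c)$ operations on every sequence of $s$-sparse increments.*

**Theorem 2.** *Fix any partition, $3\le s\le d$ and $m\ge d/s$. For every exact implementation of VRPSG there is an instance satisfying A1, with uniform sampling and $\eta L_P\le1/10$, on which an epoch takes $\Omega(mH_c/\log d)$ operations in expectation. This holds even if the program is given, for free, arbitrary real constants depending on $\mathbf w_0$, $\mathbf a$, $\tau$ and the whole index sequence.*

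**Regularized problems.** Here the group size enters through its square root.

**Theorem 3.** *Prox-SVRG has an exact implementation that uses $\widetilde O((m+d/s)H_r)$ operations on every sequence of $s$-sparse increments.*

In online matrix-vector multiplication (OMv), a Boolean $Q\times Q$ matrix is multiplied by $Q$ vectors, and each product is due before the next vector arrives. It is conjectured that no algorithm runs in time $O(Q^{3-\varepsilon})$ [9]. The conjecture is usually posed for the word RAM, so we state our result as a reduction.

**Theorem 4.** *Let $s=4$ and $0<\varepsilon\le1/3$. Suppose that Prox-SVRG has an exact implementation using $O(md^{1/3-\varepsilon})$ operations for all partitions, all $m\ge d$ and all sequences of increments. Then OMv can be solved with $\widetilde O(Q^{3-2\varepsilon})$ operations on the same machine.*

**Remark 1.** For $T$ groups of size $p$,

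$$H_c\asymp s+\min\{T,sp\},\qquad H_r\asymp s+\min\{T,s\sqrt p\}.$$

When $p\asymp\sqrt{d/s}$, Theorems 2 and 3 therefore separate the two methods by a factor of $(d/s)^{1/4}$, up to logarithms. This separation uses no conjecture.

**Remark 2.** The convergence proof in [7] uses the epoch average only through Jensen's inequality. It therefore also covers a snapshot taken at a uniformly random inner step, as in [10], and we use this option. Under the hypotheses of [7], with semi-strong convexity constant $\beta$, accuracy $\epsilon$ then costs

$$\widetilde O\big((ns+(d/s+L_P/\beta)H)\log(1/\epsilon)\big)$$

operations besides the gradient calls, where $H$ is $H_c$ or $H_r$. Theorem 2 holds for either choice of snapshot.

## 3 Technical Proof

We call the change of one coordinate by an increment a *write*. Counting initialization as $d$ writes, an epoch has at most $d+ms$ writes. A step performs its writes, adds the drift, and clips. Each coordinate carries a sign $\varepsilon_j$, chosen so that its *height* $x_j=\varepsilon_jw_j$ is nonnegative. Its *speed* is $v_j=\varepsilon_ja_j$. Two auxiliary lemmas and the proof of Theorem 4 are in the supplement.

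### 3.1 Queue Coordinates

Order a group of size $p$ so that $x_1\ge\dots\ge x_p\ge0$, and put $x_{p+1}=v_{p+1}=0$. Define

$$Y_k=\sum_{j\le k}(x_j-x_{k+1}),\qquad B_k=\sum_{j\le k}(v_j-v_{k+1}),\qquad Y_0=B_0=0.$$

Since $Y_k-Y_{k-1}=k(x_k-x_{k+1})$, this change of variables is invertible. The order and signs are correct exactly when $Y_0\le Y_1\le\dots\le Y_p$. Adding the drift adds $B_k$ to $Y_k$.

**Lemma 1.** *For a correctly ordered group, $P_\lambda$ replaces each $Y_k$ by $(Y_k-\lambda)_+$. The norm of the group is $\sum_kc_kY_k$, where $c_k=\frac1{k(k+1)}$ for $k<p$ and $c_p=\frac1p$.*

**Proof.** If $Y_k\le\lambda$, the cap is at most $x_{k+1}$ by Eq. (1), so the first $k+1$ heights become equal. If $Y_k>\lambda$, the cap exceeds $x_{k+1}$, and exactly $\lambda$ is removed from the first $k$ heights. Finally, $x_1=\sum_k(Y_k-Y_{k-1})/k=\sum_kc_kY_k$. $\square$

While the order persists, each $Y_k$ thus follows Lindley's queue recursion [12], $Y_k\leftarrow(Y_k+B_k-\lambda)_+$.

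### 3.2 Maintaining Many Queues

A *pile* is a set of items, each with a level $y$, a rate $b$ and a weight $c>0$. We may insert, delete or read an item, or find a lowest or highest one. A *move* of length $k\ge0$ sets $y\leftarrow y+kb$ for all items. A *cut* at $\theta\in\mathbb R$ sets $y\leftarrow(y-\theta)_+$ for all items.

**Lemma 2.** *These operations take $\widetilde O(1)$ amortized time, with a representation in which every item is either "loose" or in one of $\widetilde O(1)$ "chains". A chain is sorted by both rate and level, and supports access by rank and range sums of $c$, $cb$ and $cy$. The loose set provides the totals of these quantities and the extremes of $y+kb$ for any $k$. A loose item cut to level $0$ joins a chain, and this happens $\widetilde O(1)$ times per insertion.*

**Proof.** A loose item has level $\hat y+tb-\Theta$, where $\hat y$ is fixed, $t$ is the total length of all moves and $\Theta$ is the sum of all cuts. Store the points $(b,\hat y)$ in a dynamic planar convex hull. This supports updates and extreme-point queries in polylogarithmic time [13].

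Divide the items into buckets by the logarithmic method [2], which is also used in [3]. An insertion creates a bucket of rank $0$. Two buckets of equal rank merge into one of the next rank. All items of a new bucket are declared loose. There are $\widetilde O(1)$ buckets, and each item is declared loose $\widetilde O(1)$ times.

The chain of a bucket consists of its items that have been cut to $0$ since it was formed. Let $\varphi(b)$ be the level of an imaginary item of rate $b$ that started at $-\infty$ at that time. Moves and cuts are monotone, so $\varphi$ is nondecreasing and every item of the bucket has $y\ge\varphi(b)$. Just after a cut, $\varphi\ge0$. An item cut to $0$ therefore has $y=\varphi(b)$ from then on. Hence sorting a chain by rate also sorts it by level.

Store each chain in a balanced tree with subtree sums and deferred affine updates. A cut zeroes a prefix and shifts the rest. Loose items with $y\le\theta$ are extracted one at a time and inserted into their chains. $\square$

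A group can be stored *directly* in a pile of its own. Add a dummy coordinate with $w_j=a_j=0$, and let $\mu$ be the latest cap, initially the norm. Coordinate $j$ has level $\mu-x_j$, rate $-v_j$ and weight $1$. Adding the drift is a move of length $1$, and clipping at $\mu'$ is a cut at $\mu-\mu'$.

After a move, coordinates with $x_j<0$ are found by highest-level queries and reinserted with the opposite sign. Such a *flip* turns a negative speed into a positive one, so there is at most one flip per write.

**Lemma 3.** *Suppose that $N$ groups are stored directly, and that all other groups are correctly ordered and share one pile with items $(Y_k,B_k,c_k)$. Then $\Pi$ can be applied in $\widetilde O(N+1)$ amortized time. For a given $\lambda$, the map $P_\lambda$ can be applied to one directly stored group in $\widetilde O(1)$ amortized time.*

**Proof.** Define the *key* of an item in the shared pile to be its level. In a directly stored group, an item of level $y$ has key $E(y)=\sum_j(y-y_j)_+$. Keys are nondecreasing in level. The function $\Psi$ is affine between consecutive keys, and $P_\lambda$ cuts an item to $0$ exactly when its key is at most $\lambda$.

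To *expose* an item, move the lowest loose item of a pile to the end of a temporary array with prefix sums, one array per pile. Call the remaining loose items *hidden*. Up to the lowest hidden level of a pile, $E$ depends only on its chains and its array, and can be evaluated in $\widetilde O(1)$ time. A heap over the piles therefore lets us expose items in increasing order of key, at cost $\widetilde O(1)$ each.

Let $\Lambda$ be the least hidden key, or $\infty$ if there is none. For $\lambda\le\Lambda$ we can evaluate $\Psi(\lambda)$ in $\widetilde O(N+1)$ time. The shared pile contributes

$$\sum c(y-\lambda)+\sum c(\lambda-y)_+,$$

and no hidden item enters the second sum. A directly stored group contributes $(\mu-\theta)_+$, where $E(\theta)=\lambda$, with $\theta=\min_jy_j$ if $\lambda=0$. This $\theta$ is at most the lowest hidden level, so Lemma 4 (Supplement A) finds it.

If $\Psi(0)\le\tau$, the multiplier is $0$. Otherwise expose batches of $N+1$ items until $\Psi(\Lambda)\le\tau$. Then use Lemma 4 to solve $\Psi(\lambda)=\tau$ on $[0,\Lambda]$. Its lists are the keys in the chains and arrays, up to the lowest hidden level of each pile. Return the exposed items to the loose sets and perform the cuts.

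Every batch but the last consists of items with keys below the multiplier. These items join chains, so Lemma 2 pays for them. When $\lambda$ is given, simply expose items until $\Lambda>\lambda$. $\square$

### 3.3 Proof of Theorem 1

Choose $K$ attaining $H_c$. Store the $N(K)$ groups larger than $K$ directly, and put the others in the shared pile. To read or write a coordinate of a small group, extract and rebuild that group in $\widetilde O(K)$ time. By Lemma 3, it remains to restore the order of the small groups after each move.

**Repairs.** Suppose that $\Delta=Y_k-Y_{k-1}<0$ in a group of size $p$. If $k<p$, exchange coordinates $k$ and $k+1$. This adds $(k-1)\Delta/k$ to $Y_{k-1}$ and subtracts $(k+1)\Delta/k$ from $Y_k$. If $k=p$, reverse the last sign. This adds $2(p-1)\Delta/p$ to $Y_{p-1}$ and subtracts $2\Delta/p$ from $Y_p$. The rates undergo the same linear maps, and no other item changes. A repair thus costs $\widetilde O(1)$.

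To count repairs, regard the order and signs as asserting $p^2$ linear inequalities on the group: $x_i\ge0$, and $x_i\pm x_j\ge0$ for $i<j$. A repair reverses one violated inequality and preserves the set of the others. A reversed inequality is satisfied, so it is not reversed again in the same step. Hence each inequality being reversed held before the move, and the drift violates it.

The number of asserted inequalities violated by the drift therefore falls by one at each repair. Clipping preserves the order. A write repositions one coordinate and changes at most $2p-1$ inequalities. So there are $O(K(d+ms))$ repairs in total.

**Detection.** We monitor each pair $Y_{k-1}\le Y_k$, as in a kinetic data structure [1]. Its failure time depends on future cuts, so we use slack halving, an idea familiar from threshold monitoring [4].

Let $\Delta\ge0$ be the gap of the pair, and let $\omega=B_{k-1}-B_k$. A move lowers the gap by $\omega$. A cut keeps it nonnegative and does not increase it. If $\omega\le0$, the pair needs no attention. If $\Delta<\omega$, it fails at the next move, and we schedule it for repair then.

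Otherwise put $\delta=\min\{\Delta/2,m\omega\}$. Insert a sentinel with level $Z=Y_k-\delta$ and rate $B_{k-1}$ into an auxiliary pile that receives the same moves and cuts. An alarm rings when a cut leaves $Z=0$, or when the number $j$ of elapsed moves first satisfies $j\omega>\delta$. Lowest-level queries and a priority queue detect these events.

Until the alarm rings, $Y_{k-1}\le Z$ by monotonicity and $Y_k-Z=\delta-j\omega\ge0$. The pair is therefore in order. This includes $k=1$, since $Y_0$ behaves as an item of level and rate $0$ under nonnegative cuts.

When the alarm rings, the gap is at most $\delta$. In the first case, $Y_{k-1}=0$ and $Y_k\le\delta$. In the second case, $j\le m$ forces $\delta=\Delta/2$, and the gap is at most $\Delta-j\omega<\delta$. We inspect the pair, and either repair it or start again. After $O(\log m)$ alarms its gap is below $\omega$.

A repair restarts the monitoring of at most three pairs, and a read or write restarts at most $K$. The total cost is $\widetilde O(K(d+ms)+mN(K))$, which proves the theorem. $\square$

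### 3.4 Proof of Theorem 2

Let $K^*$ be the least positive integer with $N(K^*)\le sK^*$, so that $H_c\le2sK^*$. If $K^*\le3$, reporting $s$ numbers per step already gives the bound. Otherwise let $K=K^*-1\ge3$. There are more than $sK$ groups of size at least $K+1$, and $m\ge d/s>K(K+1)$. It suffices to prove the bound $\Omega(msK/\log d)$.

**The instance.** Take $\eta=1$ and $n=K$. In one large group select two coordinates, the *reservoir* and the *clock*, with drifts $0$ and $V$. Let $\tau=2mV$, where $V$ is chosen later. The vector $\mathbf w_0$ equals $\tau$ at the reservoir and $0$ elsewhere.

Select $(s-2)K$ further large groups, called *hard*, and use $K+1$ coordinates of each. Given signs $\xi_{kg}\in\{\pm1\}$, define the drift in hard group $g$ by

$$B_k=K+k+\xi_{kg}/3\quad(k\le K),\qquad B_{K+1}=2K+1.$$

These numbers increase, so the corresponding speeds are positive and decreasing. Unused coordinates have zero drift and stay at zero.

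Split the hard groups into $K$ blocks of size $s-2$. The set $S_i$ consists of the clock, the reservoir and the first coordinate of each group in block $i$.

Write the reservoir as $\tau+z$. As long as it stays above the clock, the projection leaves the clock unchanged and lowers $z$ by the multiplier. The multiplier is the least $\lambda\ge0$ with

$$z-\lambda+\sum_{g\text{ hard}}\mu_g(\lambda)\le0.\tag{3}$$

This *reduced system* does not involve $V$. It projects onto a reflected epigraph of the norm, so its states and multipliers depend continuously on the increments. We first study it with freely chosen increments.

**A reference run.** Step 1 has $\mathbf u_1=0$. In later steps, put zero increments on the hard groups. By Eq. (3), the reservoir increment can produce any positive multiplier we wish.

Divide these steps into rounds of length $2K+1$. A round begins with a reset step, whose multiplier strictly exceeds what is needed to send every hard group to zero. This also leaves $z=0$. Local steps $t=1,\dots,2K$ follow, with multipliers $2t-1$. Lemma 1 and induction give

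$$Y_k(t)=t(B_k-t)_+.$$

No $B_k$ lies in $\{1,\dots,2K\}$, so none of the numbers $Y_k(t-1)+B_k-(2t-1)$ is zero. By continuity there is $\rho\in(0,1)$ with the following property. If all increments are within $\rho$ of the reference, then the resets still succeed, the multipliers remain positive, and the same queues are empty at each step. The order persists too, since $B_1>1$.

For such a run, let $U_g$, $U$ and $\Lambda$ be the sums, over local steps $1,\dots,t$, of the increments in group $g$, the reservoir increments and the multipliers. An increment on the first coordinate adds to every $Y_l$. So a queue that has not yet emptied has level $tB_l+U_g-\Lambda$.

At $t=K+k$ these are the queues $l>k$, together with queue $k$ if $\xi_{kg}=1$. The others are empty. Since $\sum_{l\ge k}c_l=1/k$, the norm of group $g$ is $M_{kg}(U_g-\Lambda)$ plus a constant, where

$$M_{kg}=\begin{cases}1/k,&\xi_{kg}=1,\\1/(k+1),&\xi_{kg}=-1.\end{cases}$$

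The constraint is tight and $z=U-\Lambda$. Hence

$$\Big(1+\sum_gM_{kg}\Big)z(K+k)=-\sum_gM_{kg}(U_g-U)+\text{constant}.\tag{4}$$

The reservoir is reported at every step, so each round multiplies a new vector by $M$.

**Realization by convex components.** Let $D\ge1$ bound the coordinates of the reduced system over all these runs. Fix $0<\kappa<\min\{1/20,\rho/(2D)\}$. The numbers $\gamma_t=\sum_{j=0}^{t-1}(1-\kappa)^j$, for $0\le t\le m$, are distinct and at most $m$. Choose smooth compactly supported functions $\psi_t$ on $\mathbb R\times\mathbb R^{s-1}$ that equal $1$ near $(\gamma_{t-1},\mathbf0)$ and vanish near all other points $(\gamma_j,\mathbf0)$.

Write $\mathbf y=(\mathbf w-\mathbf w_0)_{S_i}=(y_{\rm clock},\mathbf y')$, and set

$$f_i(\mathbf w)=\frac\kappa2\|\mathbf y\|^2-\sum_{t=2}^m\psi_t(\mathbf y/V)\,\boldsymbol\zeta_t^T\mathbf y'-\mathbf a^T\mathbf w.$$

Here each $\boldsymbol\zeta_t$ ranges over the open $\rho/2$-neighborhood of the reference increment, which does not depend on the indices. We have $\nabla f(\mathbf w_0)=-\mathbf a$.

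The Hessian of the middle term is $O(1/V)$. For large $V$, the first two terms therefore form a strongly convex function of $\mathbf y$ with $L_i\le2\kappa<1/10$. In particular, $f$ has the form $h(X\mathbf w)+\mathbf q^T\mathbf w$ studied in [7].

For large $V$, induction on $t$ shows that the clock equals $V\gamma_t$, that the reservoir stays above it, and that the other entries of $\mathbf u_t$, for $t\ge2$, are

$$\mathbf u'_t=\boldsymbol\zeta_t-\kappa\mathbf y'_{t-1}.$$

These lie within $\rho$ of the reference. The same $\rho,\kappa,V$ serve all of the finitely many choices of $\xi$ and indices. Since $\mathbf y'_{t-1}$ is a continuous function of earlier increments, the map $\boldsymbol\zeta\mapsto\mathbf u'$ is a homeomorphism onto an open set.

**Counting operations.** Fix $\xi$ and the indices. The program has countably many execution paths, and each comparison tests a rational function of $\mathbf u'$. The zero sets of those functions that are not identically zero form a meagre set. By Baire's theorem, for each $\xi$ we can choose one $\boldsymbol\zeta$ that avoids these sets for every index sequence. The execution path is then constant near the resulting $\mathbf u'$. All nearby increments come from valid instances, so the reports are correct there as well.

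Consider a round, and let $C$ be the number of hard groups touched in its first $K$ local steps. Then $\mathbb E C\ge(1-1/e)(s-2)K$. Vary one increment from these steps in each of the $C$ groups, and hold all other increments fixed.

Consider the computation from the receipt of the first local increment to the report of $z(2K)$. Everything stored earlier is constant, so this computation is a straight-line program in the $C$ variables. By Eq. (4), $K$ further multiplications make its Jacobian equal to the corresponding $K\times C$ submatrix of $M$.

Now let $\xi$ be uniformly random and independent of the indices. Lemma 5 (Supplement A), together with the cost of the $K$ reports, shows that this part of the round has expected cost $\Omega(sK^2/\log d)$. There are $\lfloor(m-2)/(2K+1)\rfloor=\Omega(m/K)$ disjoint parts of this kind. Some $\xi$ therefore has expected cost $\Omega(msK/\log d)$. $\square$

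### 3.5 Proof of Theorem 3

Let $\lambda=\eta\lambda_0$ and choose $K$ attaining $H_r$. Groups larger than $K$ are stored directly and advanced at every step by Lemma 3. A smaller group is advanced only when it is accessed, and at the end of the epoch. It suffices to handle $W$ accesses to a group of size $p$ in total time $\widetilde O((W+p)\sqrt p)$.

**Representation.** Store the group directly, but replace the buckets by the following scheme. After every $\lceil\sqrt p\rceil$ writes or flips, rebuild the pile and declare every item loose and *old*. An item that is written or flipped becomes loose and *young*.

Old items that reach the cap join a chain $\mathcal A$. They come from a single bucket, so the proof of Lemma 2 applies. Young items that reach the cap join a chain $\mathcal Y$, and become loose again as soon as a step leaves them below the cap. Between steps, all members of $\mathcal Y$ have the same height, which is at least every height in $\mathcal A$.

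There are $O((W+p)/\sqrt p)$ periods between rebuilds. We show that each costs $\widetilde O(p)$, plus $\widetilde O(1)$ per access.

**Few steps change the representation.** Call a step *quiet* if it has no flip, its cap is positive, no loose item reaches the cap, and all of $\mathcal Y$ stays at the cap.

If the group $G$ becomes zero, then $t$ steps later it equals $tP_\lambda(\mathbf a_G)$, until the next write. This follows from the optimality condition and homogeneity of the norm. So it either stays at zero, in which case we skip those steps, or does not return to zero. Thus writes, flips and arrivals at zero divide a period into $O(\sqrt p)$ intervals.

Inside such an interval the cap increments $\sigma_t=\mu_t-\mu_{t-1}$ are nondecreasing, apart from the first step. Indeed, a coordinate clipped at step $t$ loses at most $v_j-\sigma_t$, and these losses total $\lambda$. These coordinates begin the next step at height $\mu_t$, so clipping at $\mu_t+\sigma_t$ would remove at least $\lambda$. Hence $\sigma_{t+1}\ge\sigma_t$.

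A young item leaves the cap only when $v_j<\sigma_t$, and then it cannot return in that interval. There are $O(\sqrt p)$ young items, and each old item joins $\mathcal A$ at most once. A period therefore has $O(p)$ changes of membership and $O(p)$ executed steps that are not quiet. By the proof of Lemma 3, these cost $\widetilde O(p)$ in total.

**A formula for quiet steps.** Measure time from the present. We may assume $\mathcal A\cup\mathcal Y\ne\emptyset$, since otherwise the next step is not quiet. Consider the *simplified dynamics*, in which each step solves

$$\sum_{j\in\mathcal Y}(x_j+v_j-\mu)+\sum_{j\in\mathcal A}(x_j+v_j-\mu)_+=\lambda$$

over $\mu\in\mathbb R$, places $\mathcal Y$ at $\mu$, clips $\mathcal A$ at $\mu$, and lets loose items drift. A quiet step is a simplified step. We claim that after $t$ simplified steps the cap is

$$\mu(t)=\max_{\substack{\mathcal Y\subseteq S\subseteq\mathcal Y\cup\mathcal A\\S\ne\emptyset}}\frac{\sum_{j\in S}(x_j+tv_j)-t\lambda}{|S|},\tag{5}$$

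and that each $j\in\mathcal A$ has height $\min\{x_j+tv_j,\mu(t)\}$.

Put $e_j(t)=(x_j+tv_j-\mu(t))_+$ on $\mathcal A$, and use the same expression without the positive part on $\mathcal Y$. For $t\ge1$, Eq. (5) is equivalent to $\sum_je_j(t)=t\lambda$. Its maximum is attained by $S=\mathcal Y\cup\{j\in\mathcal A:e_j(t)>0\}$.

Let $t'\mapsto\bar x+t'\sigma$ be the affine function in Eq. (5) for this $S$. It lies below $\mu$ and touches it at $t$, so $\sigma\ge\mu(t)-\mu(t-1)$. The set $S\cap\mathcal A$ is a top segment of the chain, ordered by height. Its lowest member, and every member of $\mathcal A\setminus S$, therefore starts at or below the mean $\bar x$. Two facts follow.

- A member of $\mathcal A\setminus S$ is at or below the line at times $0$ and $t$. Hence $e_j(t-1)=e_j(t)=0$.
- The lowest member of $S\cap\mathcal A$ overtakes the line. Hence all members of $S\cap\mathcal A$ have $v_j>\sigma$, and so $e_j(t)\ge e_j(t-1)$.

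The differences $e_j(t)-e_j(t-1)$ sum to $\lambda$. On $\mathcal A$ they are nonnegative and vanish away from the cap. They are therefore the losses in a simplified step, which proves the claim.

**Skipping quiet steps.** The function $\mu(t)$ is convex, and binary search in $\mathcal A$ evaluates it in $\widetilde O(1)$ time. Let $j^*$ be a loose item of greatest height. Find the first $t$ at which one of the following fails in the simplified dynamics:

1. $\mu(t)>0$, and $\mu(t)-\mu(t-1)\le\min_{j\in\mathcal Y}v_j$.
2. No height is negative after the move of step $t$.
3. The item $j^*$ still has the greatest loose height, and $x_{j^*}+tv_{j^*}<\mu(t)$.

For the chains, condition 2 need only be checked on their slowest members. Each test now either is monotone in $t$ or compares the convex function $\mu$ with a line. Binary searches and hull queries find the first failure in $\widetilde O(1)$ time.

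All earlier steps are quiet, and by the claim we can perform them with one long move and one cut. We then perform step $t$ normally. If the requested time comes first, we stop there.

Either step $t$ is not quiet, or $j^*$ has been overtaken. During one period the loose items trace $O(p)$ segments in the time-height plane. The upper envelope of $k$ segments has $O(k\alpha(k))$ vertices, where $\alpha$ is the inverse Ackermann function [8]. Each overtaking can be charged to a distinct vertex or segment endpoint. There are thus $\widetilde O(p)$ skips per period, plus one per access. $\square$

## 4 Conclusion

We have shown that VRPSG and Prox-SVRG, despite their common convergence bound, differ polynomially in the cost of an exact step for the $\ell_{1,\infty}$ norm. For constant sparsity, the worst-case exponent of $d$ is exactly $1/2$ for the constraint and at most $1/3$ for the regularizer.

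The lower bounds concern exact online computation of the iterates, and do not restrict other methods for the same optimization problems. Theorem 2 uses general components of $s$ variables, and Theorem 4 is conditional and uses a prescribed access order. We have not optimized the logarithmic factors or run experiments. It remains open whether approximate steps, or losses that depend on a single inner product, allow a lower cost.

# Supplementary Material

## A Auxiliary Lemmas

**Lemma 4.** *Let $\Phi$ be continuous and monotone on an interval, and affine between consecutive entries of the union of $J$ sorted lists of total length $O(d)$. A solution of $\Phi=c$, if one exists, can be found with $O(\log d)$ evaluations of $\Phi$ and $\widetilde O(J)$ accesses by rank and other operations.*

**Proof.** Keep an interval containing a solution, and the range of each list that lies inside it. Weight the median of each range by its length, and evaluate $\Phi$ at the weighted median of these medians. Either we find a solution or we discard at least a quarter of the remaining entries. When none remain, solve an affine equation. $\square$

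The next lemma is a standard kind of counting argument. See [6] for related lower bounds on dynamic algebraic problems.

**Lemma 5.** *Let $M$ be a $K\times C$ matrix with $KC\le d$ and independent entries, where $M_{kg}$ is uniform on $\{1/k,1/(k+1)\}$. Let $\ell(M)$ be the least length of an arithmetic straight-line program, with arbitrary real constants, whose Jacobian at some point is $M$. Then $\mathbb E\,\ell(M)+K=\Omega(KC/\log d)$.*

**Proof.** Fix $1\le\ell\le d$ and differentiate a program of length $\ell$ at the given point. Each gate becomes a linear combination of two earlier nodes, with two real coefficients, and each constant becomes zero. Including the choice of outputs, there are at most $(C+\ell+1)^{2\ell+K}$ wirings.

For a fixed wiring, the Jacobian entries $J_{kg}$ are polynomials of degree at most $\ell$ in the $2\ell$ coefficients. The matrix $M$ is determined by which of the polynomials $J_{kg}-1/k$ vanish. By [17], $u$ polynomials of degree at most $e$ in $v$ variables have at most $\binom{ue+v}{v}$ zero patterns.

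Hence at most $d^{O(\ell+K)}$ of the $2^{KC}$ matrices have $\ell(M)\le\ell$. For a small absolute constant $c$, at most $2^{KC/2}$ of them therefore satisfy $\ell(M)+K\le cKC/\log d$. $\square$

## B Proof of Theorem 4

By padding, assume $Q=R^{3/2}$ for a large perfect square $R$. Split the matrix into $R$ blocks of size $R\times R$. We describe how to multiply one block $M$ by a vector $\mathbf b\in\{0,1\}^R$.

Let $D=100R^2\lceil\log R\rceil$ and $\lambda=3D$. All $o(1)$ terms are uniform as $R\to\infty$. Coordinates carry a large positive offset, so signs play no role, and heights are measured from a convenient origin. To *park* a coordinate is to write it so far below the cap that it is not clipped before it is next written.

**The groups.** Put $z_i=100R(i-1)+60R$. A *blank* group consists of:

- $D$ *ballast* coordinates of speed $1$;
- *runners* $l=1,\dots,100R^2$ of speed $v_l=D/(D+l-\frac12)$;
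- *probes* $j=1,\dots,R$ of speed $\pi_j=10(R+j)/D$;
- *piston* $0$ of speed $\lambda$, and pistons $i=1,\dots,R$ of speed $\lambda-D-\sum_{l\le z_i}v_l$.

*Pass* $i$ consists of steps $100R(i-1)+1,\dots,100Ri$. For $t$ in pass $i$, define

$$k_t=\frac D{D+t+1}\Big(\sum_{l<t}v_l-\sum_{l\le z_i}v_l+\frac12\Big).$$

Within a pass, $k_{t+1}-k_t=1+o(1)$ and $k_t=t-z_i+o(R)$. Let $t_{ij}$ be its first step with $k_t\ge D\pi_j$, and let $I_{ij}=\{t_{ij}-2,t_{ij}-1,t_{ij}\}$. Consecutive $t_{ij}$ differ by at least $9$.

The *marked* group is a copy of the blank group with one change. Whenever $M_{ij}=1$, add $\delta=D^{-2}$ to the speed of runner $t_{ij}-2$ and subtract $\delta$ from that of runner $t_{ij}+1$.

**A round.** At time $-D$, the ballast and runners of each group share a common height, which we call $-D$. Park the previous piston and write piston $0$ at height $0$. It holds the cap at $0$ until time $0$.

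During this wait, park all other pistons and the probes with $b_j=0$. Write each remaining, *active*, probe on the line $t\mapsto\pi_jt$. The ballast reaches height $0$ at time $0$. Until it is clipped, runner $l$ has height $v_l(t-l+\frac12)+O(1/D)$.

At the start of pass $i$, read piston $i-1$ in both groups, which gives their caps. Let $h$ be $-D$ times the blank cap. In each group, park piston $i-1$ and write piston $i$ at that group's cap plus $h$.

**Motion of the cap.** We prove by induction that the cap stays within $2000R^2/D=o(1)$ of zero, that $h\ge0$, and that the two caps differ by at most $2\delta$ at the end of each pass.

At step $t$, any trial cap of size $o(1)$ clips exactly the ballast, runners $1,\dots,t$, the current piston and possibly some active probes. Equating their total loss with $\lambda$ gives, for $\sigma_t=\mu_t-\mu_{t-1}$,

$$(D+t+1)\sigma_t=\sum_{l<t}v_l-\sum_{l\le z_i}v_l+\frac12+o(1),$$

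with $h$ added on the right in the first step of a pass. The error term includes the loss of the probes, which lies between $0$ and $R(\pi_R-\sigma_t)_+=O(R^2/D)$. The resulting cap is $o(1)$, so it is the true cap.

By the choice of $h$, the first step brings both caps to $o(R^2/D)$. In the remaining steps, $D\sigma_t=k_t+o(1)$. After $xR$ steps of the pass, the cap is therefore

$$\big(x^2/2-60x+o(1)\big)R^2/D.\tag{6}$$

This gives the bound on the cap. At $x=100$ it is negative, so the next $h$ is positive.

Active probes have positive speeds, so they never fall below the least cap so far, which is at least $-(1800+o(1))R^2/D$. A probe left unclipped from the second step of pass $i$ through step $z_i$ would rise by at least $(600-o(1))R^2/D$. By Eq. (6) it would then exceed the cap. So it is clipped in that range, and stays at the cap through step $z_i$ because $\sigma_t<\pi_j$ there.

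For the rest of the pass, its height is

$$\min_{z_i\le t'\le t}\{\mu_{t'}+\pi_j(t-t')\}.\tag{7}$$

At the end of the pass this minimum is attained in $I_{ij}$, in both groups, since $D\sigma_t=k_t+o(1)$.

**Reading the product.** Let $\Delta_t$ be the marked cap minus the blank cap, and let $\Delta_t^j$ be the corresponding difference for probe $j$. Let $\chi_t=1$ if $t\in I_{ij}$ for some entry $M_{ij}=1$, and let $\chi_t=0$ otherwise.

The total height of the ballast, runners, active probes and current piston is the same in both groups. Indeed, the speed perturbations cancel, each step removes $\lambda$, and both groups receive the same $h$. The runners beyond $t$ have a total difference of $-\delta(D+t)\chi_t$. Therefore

$$(D+t+1)\Delta_t+\sum_{j:\,b_j=1}\Delta_t^j=\delta(D+t)\chi_t.\tag{8}$$

On $z_i\le t\le100Ri$, Eq. (7) bounds every $|\Delta_t^j|$ by the maximum of $|\Delta_{t'}|$ over that range. Eq. (8) then shows that this maximum is at most $2\delta$, which completes the induction. It also gives $\Delta_t=\delta(\chi_t+O(R/D))$.

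At $t=100Ri$, Eq. (7) now yields $\Delta_t^j=\delta(M_{ij}+O(R/D))$. Since $\chi_t=0$ there,

$$-(D+t+1)\Delta_t/\delta=\sum_jM_{ij}b_j+O(R^2/D).$$

The error is $o(1)$, so reading the two pistons decides entry $i$ of the Boolean product.

**Total cost.** After the last pass, the ballast and all runners are at the cap, so the next round can begin. Each pair of groups needs access to at most four coordinates once every $100R$ steps. The waiting period has enough such slots for its $O(R)$ writes. The $R$ pairs can therefore be staggered so that $s=4$.

We have $d=\Theta(RD)=\widetilde O(R^3)$, and the $Q$ vectors take $m=\Theta(QD)\ge d$ steps. The reduction uses $O(m+d)$ operations of its own. The total is

$$O(md^{1/3-\varepsilon})=\widetilde O(QR^{3-3\varepsilon})=\widetilde O(Q^{3-2\varepsilon}).\qquad\square$$
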